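# The Price of Confidence in Stochastic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much value must be given up for a high-probability guarantee when a monotone submodular function is maximized adaptively over independent random items. Suppose that some policy reaches a given target $V$ with probability $1-\delta$, and that we accept failure probability $O(\delta^\gamma)$ for a fixed $\gamma\in(0,1)$. Under a cardinality constraint, a risk-averse greedy policy obtains $(1-e^{-(1-\gamma)})V$. It knows neither $\delta$ nor $\gamma$, and it needs no assumption on the cardinality or on the size of the marginal contributions. Under $P$ matroid constraints and for $\gamma<1/P$, a second greedy policy, which is given $\delta$ and $\gamma$, obtains $\frac{1-P\gamma}{P+1-P\gamma}V$. We prove that both curves are optimal at every point among all randomized policies with polynomially many value queries. The lower bounds are unconditional. They use small $\delta$ and items with many possible outcomes.

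## 1. Introduction

This paper concerns high-probability guarantees for submodular maximization when the gain from each selection is random. For $f:2^E\to\mathbb R_{\ge0}$, write $f_S(e)=f(S\cup\{e\})-f(S)$. The function is *monotone* if these marginal contributions are nonnegative, and *submodular* if they do not increase as $S$ grows. Throughout, $f$ has both properties, $E$ is finite, and $f(\emptyset)=0$.

Under a cardinality constraint the greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978). Hassidim & Singer (2017) asked whether this guarantee is robust to randomness. In their model, each step attains an i.i.d. fraction of the best marginal contribution, with mean $\mu$. They proved that for large cardinality the ratio is nearly $1-e^{-\mu}$ with high probability. Under matroid constraints they obtained a guarantee in expectation, and showed that the value can be zero with constant probability.

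Their question matters most when the randomness belongs to the world, since a bad run then cannot be repeated. We study it in the standard model of independent random items (Asadpour & Nazerzadeh, 2016), in the general form used by Agarwal et al. (2019). Each of $n$ *items* has an independent random *outcome* $X_i\in E$ with an explicitly given distribution. A *policy* selects distinct items one at a time, irrevocably, and observes each outcome. Its value is $f$ of the set of observed outcomes. It accesses $f$ by value queries, and we assume exact real arithmetic.

The known guarantees cover two extremes. For expected value, adaptive greedy has ratio $1-1/e$ under a cardinality constraint and $1/(P+1)$ under $P$ matroids (Golovin & Krause, 2011a,b; Asadpour & Nazerzadeh, 2016). Such guarantees allow a constant probability of obtaining nothing. Tang (2021) proved the same ratios for worst-case value, a benchmark that is zero as soon as every item has some chance of being worthless. Other work on risk treats selection made in advance (Maehara, 2015; Zhou & Tokekar, 2018), additive objectives (Li & Yuan, 2013), or moments of the cost of covering (Al-Thani et al., 2022).

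Since all items may fail, confidence has to be measured against what the instance allows. Call a feasible policy a *$(V,\delta)$-policy* if its value is at least $V>0$ with probability at least $1-\delta$, where $\delta\in(0,1)$. This benchmark may be adaptive and has unlimited access to $f$.

*If a $(V,\delta)$-policy exists, what fraction of $V$ can an efficient policy secure, and with what confidence?*

### 1.1. Our results

Assume that a $(V,\delta)$-policy exists and that $V$ is given.

- **Cardinality constraints.** A single greedy policy obtains $(1-e^{-(1-\gamma)})V$ with failure probability at most $14\delta^\gamma/(1-\gamma)$, simultaneously for all $\gamma\in(0,1)$. If it may select $\lambda k$ items against the benchmark's $k$, for a fixed $\lambda\ge1$, the ratio becomes $1-e^{-(\lambda-\gamma)}$. For no such $\lambda$ and $\gamma$ can a policy with polynomially many queries improve the ratio by a constant and still fail with probability $O(\delta^\gamma)$.

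- **Matroid constraints.** Under an intersection of $P$ matroids, with $\delta$ and $\gamma<1/P$ given, the optimal ratio for failure probability $O(\delta^\gamma)$ is exactly
$$\frac{1-P\gamma}{P+1-P\gamma}.$$
A greedy policy attains it with failure probability at most $2\delta^\gamma$. For $\gamma\ge1/P$, polynomially many queries give no positive constant ratio.

- **Risk-neutral and non-adaptive policies.** Neither the usual adaptive greedy policy nor any policy that fixes its items in advance has a constant-ratio guarantee of this kind.

As $\gamma\to0$, the two curves tend to the known ratios $1-1/e$ and $1/(P+1)$. The first curve is the expression $1-e^{-\mu}$ of Hassidim and Singer with $\mu=1-\gamma$: keeping a fraction $\gamma$ of the confidence exponent costs as much as losing a fraction $\gamma$ of the greedy steps.

The lower bounds concern small $\delta$, either inverse polynomial or exponentially small, and use items with many incomparable outcomes. We do not know whether two-valued items admit better curves.

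### 1.2. Applications

- **Unreliable sensors and investments.** Asadpour & Nazerzadeh (2016) model these by a monotone lattice-submodular function $g$ of independent nonnegative variables. For finite supports, let $E$ consist of (item, value) pairs and let $f(S)$ be $g$ at the coordinatewise maximum of $S$, minus $g(0)$. Then $f$ is monotone submodular, so both of our policies apply.

- **Keeping the benchmark's confidence.** With $k$ items, no polynomial-query policy can guarantee a constant fraction of $V$ with failure probability $O(\delta)$. With $3k$ items, our policy obtains $(1-1/e)V$ with failure probability at most $61\delta$.

### 1.3. Organization of the paper

Section 2 treats cardinality constraints and introduces the construction behind both lower bounds. Section 3 treats intersections of matroids. Section 4 gives the examples for risk-neutral and non-adaptive policies.

## 2. Cardinality Constraints

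We write $L=\ln(1/\delta)$ and let $\pi$ be a $(V,\delta)$-policy. By fixing its best coins, we take $\pi$ to be deterministic.

We will repeatedly use the following identity. Suppose a process draws a bounded number of fresh outcomes $Y_1,Y_2,\dots$, choosing each item and a function $h_t$ from the past. Then
$$\mathbb E\left[\prod_t\frac{e^{-h_t(Y_t)}}{\mathbb E[e^{-h_t(Y_t)}\mid\text{past}]}\right]=1,\tag{1}$$
because each factor has conditional mean one.

### 2.1. Upper bound

Let $S$ be the set of outcomes so far, with $f(S)<V$. For an unselected item $i$, define
$$\sigma_S(i,p)=-\ln\mathbb E\exp\left(-p\,\frac{f_S(X_i)}{V-f(S)}\right).$$
The *index* of $i$ is the supremum of the integers $p\ge1$ with $\sigma_S(i,p)\ge(p-1)/k$. It measures how much risk aversion the item can bear while still closing about $1/k$ of the remaining gap. It is a variant of the reciprocal of the riskiness of Aumann & Serrano (2008).

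The function $\sigma_S(i,p)-(p-1)/k$ is concave in $p$ and nonnegative at $p=1$. Hence, for integers $p\ge1$,
$$\sigma_S(i,p)\ge\frac{p-1}{k}\iff p\le\text{index of }i.\tag{2}$$
The index is infinite exactly when every possible outcome closes at least $1/k$ of the gap. Otherwise doubling and binary search find it.

**Algorithm 1** INDEX-GREEDY

> **input** target $V$, benchmark budget $k$, own budget $K\ge k$
> $S\leftarrow\emptyset$
> **while** fewer than $K$ items are selected and $f(S)<V$ **do**
> &nbsp;&nbsp;&nbsp;&nbsp;select an unselected item of largest index and add its outcome to $S$
> **output** $S$

Ties are broken by a fixed rule, and we assume $n\ge K$ by adding worthless items. The algorithm makes $O(K|E|)$ queries.

Let $i_t$ be the item selected at step $t$, let $p_t$ be its index, and let $S_t$ be the set of outcomes *before* that step. Put
$$x_t=\frac{f_{S_t}(X_{i_t})}{V-f(S_t)}\ge0,\qquad\lambda=K/k.$$
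Fix $\gamma\in(0,\lambda)$, and let $F$ be the event that the output has $f(S)<(1-e^{-(\lambda-\gamma)})V$. On $F$ all $K$ steps are performed. As in Lemma 1 of Hassidim & Singer (2017),
$$V-f(S)=V\prod_t(1-x_t)\le Ve^{-\sum_tx_t}.$$
Therefore
$$\sum_t x_t<\lambda-\gamma\quad\text{on }F.\tag{3}$$

If all indices stay above $L$, an exponential moment bounds $\Pr[F]$. But they can drop, because the algorithm may use up items on which $\pi$ relies. The next lemma charges such a drop to the failure probability of $\pi$.

**Lemma 1.** *Suppose $\pi$ selects at most $k$ items. For an integer $j\ge1$, let $F_j=F\cap\{\min_tp_t=j\}$. Then*
$$\Pr[F_j]\le2\delta\,e^{\lambda+(1-\gamma)j}.$$

*Proof.* Let $\tau$ be the first step with $p_t\le j$, or $\infty$ if there is none. Call the steps $t<\tau$ *early*. Whether a step is early is known before its outcome is drawn.

We couple the algorithm with $\pi$. An item is *shared* if $\pi$ selects it and the algorithm selects it at an early step. Consider two experiments.

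1. Run the algorithm. Then run $\pi$, copying the outcomes of shared items and drawing all others afresh.
2. Run $\pi$. Then run the algorithm, copying the outcomes of shared items and drawing all others afresh.

The experiments have the same distribution. Indeed, in both, a pair of transcripts that disagrees on a shared item has probability zero. Any other pair has probability equal to the product of the probabilities of its outcomes, with each shared item counted once. The first experiment shows that the algorithm has its usual distribution, and the second shows the same for $\pi$.

Let $I$ be the set of steps at which the algorithm selects a shared item. Let $O$ be the set of unshared items of $\pi$, so $|O|\le k-|I|$, and let $Y_i$ be the outcome that $\pi$ sees for $i\in O$. Define
$$M=\exp\sum_{t\notin I}\big(\sigma_{S_t}(i_t,j)-jx_t\big).$$
When $\tau<\infty$, also define
$$M'=\exp\sum_{i\in O}\big(\sigma_{S_\tau}(i,j+1)-(j+1)y_i\big),\qquad y_i=\frac{f_{S_\tau}(Y_i)}{V-f(S_\tau)}.$$
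By (1) in the second experiment, $M$ has mean one given the transcript of $\pi$. By (1) in the first experiment, $M'$ has mean one given any transcript of the algorithm with $\tau<\infty$.

Every $i\in O$ is still unselected at the start of step $\tau$, so its index there is at most $j$. By (2), $\sigma_{S_\tau}(i,j+1)<j/k$. Thus
$$\ln M'\le\frac{(k-|I|)j}{k}-(j+1)\sum_{i\in O}y_i.\tag{4}$$

Let $W$ be the event that $\pi$ misses $V$. All outcomes of $\pi$ lie in $S_\tau\cup\{Y_i:i\in O\}$. Outside $W$, monotonicity and submodularity therefore give $\sum_iy_i\ge1$, and (4) gives $M'\le1/e$. Consequently, when $\tau<\infty$,
$$\mathbb E[M'\mathbf 1_W\mid\text{transcript of the algorithm}]\ge1-1/e\ge1/2.\tag{5}$$

On $F_j$ we have $\tau<\infty$, and all $K$ selected items have index at least $j$. By (2) and (3),
$$\ln M\ge\frac{(K-|I|)(j-1)}{k}-j(\lambda-\gamma).$$
Subtracting this from (4) and using $y_i\ge0$, we find that on $F_j$,
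$$\ln M'-\ln M\le\lambda+(1-\gamma)j-|I|/k\le\lambda+(1-\gamma)j.$$
Together with (5), this yields
$$\Pr[F_j]\le2\,\mathbb E[\mathbf 1_{F_j}\mathbf 1_WM']\le2e^{\lambda+(1-\gamma)j}\,\mathbb E[\mathbf 1_WM].$$
Finally, $W$ is determined by the transcript of $\pi$, so $\mathbb E[\mathbf 1_WM]=\Pr[W]\le\delta$. □

**Theorem 2.** *Suppose some $(V,\delta)$-policy selects at most $k$ items. For every $\gamma\in(0,\lambda)$, INDEX-GREEDY with budget $K=\lambda k$ satisfies*
$$\Pr\left[f(S)<\big(1-e^{-(\lambda-\gamma)}\big)V\right]\le e^\lambda\Big(\delta^\gamma+2\delta\sum_{1\le j<L}e^{(1-\gamma)j}\Big).$$
*The right side is at most $5e^\lambda\delta^\gamma/(1-\gamma)$ if $\gamma<1$, and at most $e^\lambda\big(1+\frac2{\gamma-1}\big)\delta$ if $\gamma>1$.*

*Proof.* Let $J=\lceil L\rceil$. By (1), $\exp\sum_t(\sigma_{S_t}(i_t,J)-Jx_t)$ has mean one. On $F\cap\{\min_tp_t\ge J\}$, (2) and (3) show that it is at least
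$$e^{\lambda(J-1)-J(\lambda-\gamma)}=e^{\gamma J-\lambda}.$$
By Markov's inequality this event has probability at most $e^\lambda\delta^\gamma$. The rest of $F$ is the union of the events $F_j$ with $1\le j<L$, which Lemma 1 bounds.

For $\gamma<1$, the geometric sum is at most $\delta^{\gamma-1}/(1-e^{\gamma-1})\le2\delta^{\gamma-1}/(1-\gamma)$. For $\gamma>1$, it is at most $1/(\gamma-1)$. □

Taking $\lambda=1$ gives the bound in Section 1.1. Taking $\lambda=3$ and $\gamma=2$ gives the bound in Section 1.2.

### 2.2. Tight lower bound

Our hard instances offer two routes to the target. *Safe* items give small certain gains. *Risky* items give large gains but occasionally give nothing. Hidden outcomes, which we call traps, can ruin either route, and a policy finds this out only after spending part of its budget. We describe the construction in a form that also serves Section 3.

**Parameters.** Fix $\gamma\in(0,1]$. We choose a small constant $\alpha>0$, then a large constant $C$, then any sufficiently large $k$ and any $m\ge k^2$. Each application supplies positive integers $d,a,h_A,K$, all $O(k)$, with $d\ge k$. Here $K$ bounds the number of selections. Set
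$$\beta=\lceil\alpha^2k\rceil,\quad h_B=\lceil\alpha k\rceil,\quad b=\lfloor(1-3\alpha)\gamma d\rfloor,\quad\eta=m^{-C},\quad\delta=2^d\eta^{\,d-h_B}.$$
Thus $\delta=m^{-\Theta(k)}$.

**Items.** Each item has $m$ private outcomes and one of two types. A safe item (type $A$) returns a uniformly random private outcome. A risky item (type $B$) returns a worthless *blank* with probability $\eta$, and otherwise a uniformly random private outcome. Among any $d$ risky items, at least $h_B$ are non-blank with probability at least $1-\delta$.

A *trap set* $R$ contains one private outcome of every item. For a type $Z$, let $S_Z$ be the set of private outcomes of type $Z$ in $S$, and define
$$u_Z(S)=\min\{|S_Z|,h_Z\},\qquad r_Z(S)=\min\{u_Z(S),\,|S_Z\setminus R|+\beta\}.$$
These are matroid rank functions. Hiding $r_Z$ behind $u_Z$ is a device of Goemans et al. (2009) and Svitkina & Fleischer (2011). Each application also supplies $V$ and a concave nondecreasing $g$ with $g(0)=0$. The *reference function* is
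$$f^R=g(r_A)+\frac V{h_B}\,r_B.$$

**The script.** We single out the following way for outcomes to fall. The first $a$ safe items selected return their first private outcome. The first $b$ risky items selected return blanks. Every other selected item returns its trap. Type $A$ is *full* once $a$ safe items have been selected, and type $B$ is full once $b$ risky items have been selected.

Fix a randomized policy with at most $m^{\beta/4}$ queries. By stopping it when necessary, we may assume that it respects this bound and the constraint on every function. For fixed coins, its *reference run* is its scripted run on $f^R$, cut off as soon as both types are full.

The *late type* is $A$ if $B$ becomes full while $A$ is not full, and is $B$ otherwise. Every query of the reference run is made while the late type is not full. We call the coins *blind* if $r_Z(S)=u_Z(S)$ for the late type $Z$ and every query $S$ of the reference run.

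**Lemma 3.** *For some trap set $R$, the coins are blind with probability at least $1/2$.*

*Proof.* Choose the traps uniformly and independently. For a fixed $S$ and type $Z$, take $S'\subseteq S_Z$ of size $u_Z(S)$. If $|S'\cap R|\le\beta$, then $r_Z(S)=u_Z(S)$. Any $\beta$ given outcomes are all traps with probability at most $m^{-\beta}$. Hence
$$\Pr[r_Z(S)\ne u_Z(S)]\le2^{h_Z}m^{-\beta}.$$

Fix the coins and a type $Z$. Consider the scripted run with $u_Z$ in place of $r_Z$, stopped when $Z$ is full. This run does not depend on the traps of type $Z$. So all its queries satisfy $r_Z=u_Z$, except with probability at most $m^{\beta/4}2^{h_Z}m^{-\beta}\le1/4$. When they do, it coincides with the reference run until $Z$ is full.

A union bound over the two types shows that any fixed coins are blind for at least half of the trap sets. Averaging gives the claim. □

We fix this $R$ from now on.

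**Lemma 4.** *Suppose that each blind choice of coins is assigned a function on which its scripted run ends with value below $v$. Suppose these functions come from a list of size $m^{O(k)}$, with implied constant independent of $C$. If $C$ is large enough, then on one of these functions the policy has value below $v$ with probability at least $\delta^\gamma$.*

*Proof.* Some function is assigned to coins of total probability $m^{-O(k)}$. For any coins, the outcomes follow the script with probability at least $\eta^b(2m)^{-K}$. The probability in question is therefore at least $\eta^{(1-3\alpha)\gamma d}m^{-O(k)}$. Since $h_B\le2\alpha d$, we have $\delta^\gamma\le2^d\eta^{(1-2\alpha)\gamma d}$. The ratio of the first bound to the second is $m^{C\alpha\gamma d-O(k)}$, which is at least one for large $C$. □

**Theorem 5.** *Fix $\lambda\ge1$, $\gamma\in(0,1]$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $k$ and all $m\ge k^2$. There is a family of instances with $\mathrm{poly}(m)$ items and outcomes, differing only in $f$, each with a $(V,\delta)$-policy that selects $k$ items, where $\delta=m^{-\Theta(k)}$. Every randomized policy with at most $m^{\kappa k}$ queries and at most $\lambda k$ selections has, on some instance of the family, value below*
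$$\big(1-e^{-(\lambda-\gamma)}+\varepsilon\big)V$$
*with probability at least $\delta^\gamma$.*

*Proof.* Use $m$ items of each type. Let $\kappa=\alpha^2/4$ and $q=1-1/k$, and set
$$d=k,\quad K=\lfloor\lambda k\rfloor,\quad a=K-b,\quad h_A=\lceil k\ln\alpha^{-2}\rceil,$$
$$V=1-\beta/k,\qquad g(s)=\min\{V,1-q^s\}.$$
Then $g(h_A)=V$. Since $a+b=K$, no selection is possible after the reference run. For each blind choice of coins we construct a function that admits a $(V,\delta)$-policy and agrees with $f^R$ on all queries of that run.

*The late type is $B$.* Take $f=g(r_A)+(V/h_B)u_B$. Selecting any $k$ risky items is a $(V,\delta)$-policy. By blindness, the scripted run on $f$ makes the same selections as the reference run. It selects at most $b$ risky items, all blank. At most $a$ of its safe outcomes are not traps. Its value is therefore at most $g(a+\beta)$.

*The late type is $A$.* We plant a hidden optimum, in the manner of Nemhauser & Wolsey (1978). Let $O$ be a set of $k$ safe items. For a set $S$, let $i$ count the items of $O$ that have an outcome in $S$, and let $j=|S_A|-i$. Define $\phi_O(S)=1-q^j\psi(i)$, where
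$$\psi(i)=\begin{cases}q^i&\text{if }i\le\beta,\\ q^\beta\big(1-(i-\beta)/k\big)&\text{if }\beta\le i\le k.\end{cases}$$

An outcome of an item of $O$ not yet represented in $S$ has marginal contribution $q^{j+\min\{i,\beta\}}/k$. Any other safe outcome outside $S$ has marginal contribution $q^j\psi(i)/k$, which is no larger. Both expressions are nonnegative and nonincreasing in $i$ and $j$, and both counts are nondecreasing in $S$. Hence $\phi_O$ is monotone submodular. Selecting $O$ gives $\phi_O=1-q^\beta\beta/k\ge V$ with certainty.

For a fixed $S$, take $S'\subseteq S_A$ of size $u_A(S)$. If at most $\beta$ items of $O$ are represented in $S'$, then
$$\min\{V,\phi_O(S)\}=g(u_A(S)).\tag{6}$$
This is immediate when $S'=S_A$. Otherwise $|S'|=h_A$, and both sides equal $V$. For uniformly random $O$, (6) thus fails with probability at most
$$2^{h_A}(k/m)^\beta\le2^{h_A}m^{-\beta/2}.$$
For large $k$, a union bound gives an $O$ for which (6) holds on all queries of the reference run and on its final set of outcomes.

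Take $f=\min\{V,\phi_O\}+(V/h_B)r_B$ for this $O$. By (6) and blindness, the scripted run on $f$ makes the same selections as the reference run. It selects at most $a$ safe items, and its risky outcomes are blanks or traps. Its value is at most $g(a)+V\beta/h_B$.

In both cases the value is at most $1-q^{a+\beta}+V\beta/h_B$. As $k\to\infty$, this bound divided by $V$ tends to
$$\frac{1-e^{-(\lambda-(1-3\alpha)\gamma+\alpha^2)}}{1-\alpha^2}+\alpha,$$
which is below $1-e^{-(\lambda-\gamma)}+\varepsilon$ for small $\alpha$. We used at most $1+m^k$ functions, so Lemma 4 completes the proof. □

**The upper bound is tight.** Apply Theorem 5 with $\varepsilon/2$ and an exponent slightly below $\gamma$. This excludes failure probability $O(\delta^\gamma)$ at ratio $1-e^{-(\lambda-\gamma)}+\varepsilon$, whatever the implied constant. With $m=k^2$, it excludes $k^{2\kappa k}$ queries on instances of size $\mathrm{poly}(k)$. With $k$ a large constant and $m\to\infty$, it excludes any fixed polynomial number of queries, and $\delta$ is inverse polynomial.

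## 3. General Matroid Constraints

A set of items is now *feasible* if it is independent in each of $P\ge1$ given matroids. We begin with the lower bound and then match it.

### 3.1. Confidence costs more under matroids

Under matroid constraints, one selection can block $P$ other items. In the next construction, the items that escape the traps turn out to be the ones the policy has blocked.

**Theorem 6.** *Fix $P\ge1$, $\gamma\in(0,1/P]$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $k$ and all $m\ge k^2$. There is a family of instances with $\mathrm{poly}(m)$ items and outcomes and $P$ truncated partition matroids, differing only in $f$, each with a $(V,\delta)$-policy, where $\delta=m^{-\Theta(k)}$. Every feasible randomized policy with at most $m^{\kappa k}$ queries has, on some instance of the family, value below*
$$\left(\frac{1-P\gamma}{P+1-P\gamma}+\varepsilon\right)V$$
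*with probability at least $\delta^\gamma$.*

*Proof.* Use the construction of Section 2.2 with $\kappa=\alpha^2/4$ and
$$d=Pk,\qquad a=k-b,\qquad V=K=h_A=Pk+a,\qquad g(s)=s.$$
There is one item of each type for each tuple $(e_0,\dots,e_P)\in[m]^{P+1}$. A set is independent in matroid $\ell\in[P]$ if it has at most $K$ items and their coordinates $e_\ell$ are distinct.

Fix blind coins. Let $T$ consist of the first $a$ safe and the first $b$ risky selections of the reference run, or as many of these as occur. Extend $T$ by a fixed rule to a feasible set $T^+$ of size $k$. If both types become full, then $T^+=T$.

We form two sets of items of the late type, again by a fixed rule.

- For each item of $T^+$ and each $\ell\in[P]$, the set $O_1$ contains one item that copies its coordinate $\ell$ and has new values in all other coordinates.
- The set $O_2$ contains $a$ items whose coordinates are all new.

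A value is *new* if no other item of $T^+\cup O_1\cup O_2$ has it in that coordinate. There are enough values because $m\ge k+K$. The set $O_1\cup O_2$ is feasible and has size $Pk+a=V$. It is disjoint from $T$ because of coordinate $0$. Once $T^+$ has been selected, no item of $O_1$ can be selected.

Write $R[U]$ for the traps of a set $U$ of items. We modify the late type's part of $f^R$.

*The late type is $B$.* Let $R'=R\setminus R[O_1]$, and replace $r_B$ by
$$r'_B(S)=\min\{u_B(S),\,|S_B\setminus R'|+\beta\}.$$
Then $r_B\le r'_B\le u_B$. No outcome of $O_1$ lies in $R'$, so selecting its $d$ items is a $(V,\delta)$-policy.

*The late type is $A$.* Let $D$ be the set of first private outcomes of the safe items in $T$, so $|D|\le a$. Put
$$H_1=R_A\setminus R[O_1\cup O_2],\qquad H_2=(R_A\setminus R[O_1])\cup D,$$
and replace $r_A$ by
$$r'_A(S)=\min\{u_A(S),\;|S_A\setminus H_1|+\beta,\;|S_A\setminus H_2|+a+\beta\}.$$
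Since $H_1\subseteq H_2$, this is the rank function of a laminar matroid, with capacities $\beta$ on $H_1$, $a+\beta$ on $H_2$, and $h_A$ overall. We have $r_A\le r'_A\le u_A$, because $H_1\subseteq R$ and $H_2\subseteq R\cup D$. When $O_1\cup O_2$ is selected, none of its $V$ outcomes lies in $H_1$ and at most $a$ lie in $H_2$. This selection therefore reaches $V$ with certainty.

In either case, blindness and the inequalities $r_Z\le r'_Z\le u_Z$ show that the new function agrees with $f^R$ on all queries of the reference run. The scripted run on the new function thus begins with the reference run. It continues further only if both types are full, and then $O_1$ is blocked. The script calls for traps of the late type only in this continuation. Hence:

- If the late type is $B$, all non-blank risky outcomes lie in $R'$, and at most $a$ safe outcomes lie outside $R$.
- If the late type is $A$, all safe outcomes lie in $H_2$, and all non-blank risky outcomes lie in $R$.

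In both cases the final value is at most $a+\beta+V\beta/h_B$. Let $\mu'=1-(1-3\alpha)P\gamma$. As $k\to\infty$, this bound divided by $V$ tends to
$$\frac{\mu'+\alpha^2}{P+\mu'}+\alpha,$$
which is below the stated ratio for small $\alpha$.

The function is determined by the late type and $T$. There are at most $2(n+1)^k=m^{O(k)}$ choices, so Lemma 4 applies. □

As in Section 2.2, slightly decreasing $\gamma$ also excludes failure probability $O(\delta^\gamma)$.

### 3.2. A greedy policy attains the bound

Here the risk aversion is fixed in advance. For $\gamma\in(0,1/P)$, set
$$\mu=1-P\gamma,\qquad c=\frac\mu{P+\mu},\qquad\theta=\frac{L}{(1-c)V}.$$
The *score* of item $i$ is $\rho_S(i)=-\ln\mathbb E\,e^{-\theta f_S(Y_i)}$, where $Y_i$ is a fresh draw from its distribution. It is defined for selected items too. It is nonnegative and nonincreasing in $S$.

**Algorithm 2** EXPONENTIAL-GREEDY

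> **input** $V$, $\delta$, $\gamma$
> $S\leftarrow\emptyset$
> **while** some unselected item can be added feasibly **do**
> &nbsp;&nbsp;&nbsp;&nbsp;select such an item with largest $\rho_S(i)$ and add its outcome to $S$
> **output** $S$

The algorithm makes $O(|E|)$ queries per step.

**Theorem 7.** *Suppose a $(V,\delta)$-policy exists under an intersection of $P$ matroids, and let $\gamma\in(0,1/P)$. Then EXPONENTIAL-GREEDY satisfies*
$$\Pr\left[f(S)<\frac{1-P\gamma}{P+1-P\gamma}\,V\right]\le2\delta^\gamma.$$

*Proof.* Fix a complete run with output $S$. Let $\rho_t$ be the score of the $t$-th item when it is selected, and let $\Sigma=\sum_t\rho_t$. Scores and candidate sets only shrink, so $\rho_1\ge\rho_2\ge\cdots\ge0$.

We first show that every feasible set $O$ satisfies
$$\sum_{i\in O}\rho_S(i)\le P\Sigma,\tag{7}$$
by the span argument of Fisher et al. (1978). For $i\in O$, let $t(i)$ be the last step at which $i$ was a candidate. Then $\rho_S(i)\le\rho_{t(i)}$. If $t(i)\le t$, then $i$ lies in the span of the first $t$ selected items in some matroid. Each such span contains at most $t$ items of $O$, so at most $Pt$ items of $O$ have $t(i)\le t$. When $O$ is sorted by $t(i)$, its $s$-th item therefore has $t(i)\ge\lceil s/P\rceil$ and score at most $\rho_{\lceil s/P\rceil}$. Summing proves (7).

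Now suppose $f(S)<cV$ in the fixed run. Run $\pi$ on independent fresh outcomes $Y_i$, and let $O$ be the set it selects. Whenever $\pi$ reaches $V$, monotonicity and submodularity give
$$\theta\sum_{i\in O}f_S(Y_i)\ge\theta\,(V-f(S))\ge L.$$
By (1) and (7),
$$1=\mathbb E\exp\sum_{i\in O}\big(\rho_S(i)-\theta f_S(Y_i)\big)\le e^{P\Sigma}(\delta+e^{-L})=2\delta\,e^{P\Sigma}.$$
Thus $\Sigma\ge(L-\ln2)/P$. Also $\theta f(S)<\theta cV=L\mu/P$. Every run with $f(S)<cV$ therefore satisfies
$$\Sigma-\theta f(S)\ge\gamma L-\ln2.$$

The marginal contributions of the algorithm's outcomes sum to $f(S)$. So (1), applied to the algorithm itself, gives $\mathbb E\,e^{\Sigma-\theta f(S)}=1$. Markov's inequality completes the proof. □

## 4. Inapproximability of Risk-Neutral and Non-Adaptive Policies

Our policies are both risk-averse and adaptive. Two examples under a cardinality constraint show what happens without these features. In each, the target can be reached with certainty, so a $(V,\delta)$-policy exists for every $\delta>0$.

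**Claim 8.** *For every $k\ge4$ there is an instance in which $V$ can be reached with certainty, but the policy that greedily maximizes expected marginal contribution has value zero with probability at least $1/16$.*

*Proof.* Take $k$ items of certain weight $1$, and $k$ lottery items that have weight $k$ with probability $2/k$ and weight $0$ otherwise. The value is the total weight, capped at $V=k$. The certain items reach $V$. While the value is zero, a lottery item has expected marginal contribution $2$, so the policy prefers it. All $k$ lotteries fail with probability $(1-2/k)^k\ge1/16$. □

**Claim 9.** *For every $k\ge2$ there is an instance in which $V=k$ can be reached with certainty, but every choice of $k$ items made in advance has value $1$ with probability at least $k^{-2k}$.*

*Proof.* Let $E=[k^2]$ and $f(S)=|S|$. For each $U\subseteq E$ with $|U|<k$, include an item that is uniform on $E\setminus U$. An adaptive policy takes $U$ to be the set of outcomes seen so far, and collects $k$ distinct outcomes. Any $k$ fixed items exclude at most $k(k-1)<k^2$ points in total, so some point is possible for all of them. They all return it with probability at least $k^{-2k}$. □

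Hence no non-adaptive policy can guarantee a ratio above $1/k$ with a failure probability that tends to zero with $\delta$, even with unlimited queries.
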